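# Weakly supervised causal representation learning with lossy decoders and hidden variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for weakly supervised causal representation learning assume that each observation determines all causal variables. We prove that this is unnecessary. For a generic smooth decoder with $m\ge3$ outputs, unlabeled pairs recorded before and after random interventions identify a nonparametric causal model with up to $2m-2$ bounded variables. Sequences of $k$ frames identify up to $k(m-1)$ variables, and this bound is exact for recovering their values. We then consider hidden variables, which the decoder ignores entirely. If each has two disjoint directed paths to visible variables, then for generic mechanisms, sequences of quadratic length identify the whole model, including the hidden variables, their edges and their mechanisms.

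## 1 Introduction

Causal representation learning aims to recover the high-level variables of a system, and the causal relations between them, from low-level data. Brehmer, de Haan, Lippe and Cohen [1] showed that this is possible from unlabeled pairs that show a system before and after an unknown intervention.

Their theorem requires an invertible decoder: everything that matters must be visible in every frame. Real sensors lose information, and many causes, such as the current in a wire, show only through their effects. The authors of [1] note that neither their approach nor any other they knew can detect such variables, and they name latent confounders as an unsolved problem for the field. The obstacle appears in the first line of the standard proof, which compares two decoders through $g'^{-1}\circ g$. Without invertibility there is no such map.

In this work, we show that the interventions supply the missing information. An atomic intervention adds one unknown number, while the next frame adds $m$ measurements. Thus $k$ frames of a system with $n$ variables carry $km$ measurements of only $n+k-1$ unknowns. This count suggests that someone who knows the model can infer its state. We prove that the data also determine the model.

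We first treat decoders that mix all variables into fewer outputs. For a generic decoder, the model is identifiable whenever $n\le k(m-1)$. The pairs of [1] therefore identify almost twice as many causal variables as there are observed dimensions. Three channels suffice for a model of any size, given about $n/2$ frames per sequence.

We then treat variables that never reach the decoder. We prove a general criterion for identifiability, and we characterize the graphs for which generic mechanisms meet it. In particular, two visible variables can identify any number of hidden confounders.

In all results, the competing model may have any graph, mechanisms and smooth decoder. We only require that it has no more variables than the true model.

## 2 Related work

*Weak supervision.* We use the setting of Brehmer et al. [1], which builds on Refs. [2, 3]; see also Ref. [4]. Li et al. [5] identify abstractions when interventions target arbitrary subsets. Cao et al. [6] identify the full model from logarithmically many labeled environments of pairs. These works assume an injective decoder, as do the nonparametric results for unpaired data [7, 8].

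*Non-invertible observations.* Yao et al. [9] consider several views, each an invertible function of some of the latents. Closest to our work, Chen et al. [10] allow a non-invertible decoder for time series. They assume that a window of observations determines the state in both the true and the fitted model, and they exclude instantaneous effects. We prove recoverability for the true model, do not assume it for the competitor, and allow instantaneous effects along a DAG. Ren et al. [11] study latent point processes. Hidden causes have also been identified in linear models [12, 13], with bottleneck conditions in Ref. [12], and from three conditionally independent measurements [14]. We know of no earlier identifiability result for nonparametric causal models with a non-injective decoder in the weakly supervised setting.

*Techniques.* Recovering a state from repeated generic measurements goes back to Takens [15], and our random perturbations follow Refs. [16, 17]. Our collision inequality is a transversality statement in the form of Hrushovski's predimension inequalities [18]. We combine it with the canonical Ramsey theorem [19]. Obtaining the state as the information shared by past and future is an idea from realization theory [20].

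## 3 Identifiability of latent causal models with lossy decoders

### 3.1 Setup

Variables take values in compact intervals, which we scale to $[0,1]$. Smooth means $C^\infty$ up to the boundary.

**Definition 1 (Latent causal model (LCM)).** An LCM $\mathcal M$ with $n$ variables consists of

- a DAG on $[n]$ and smooth mechanisms $z_i=f_i(e_i;z_{\mathrm{pa}_i})$ with independent uniform noise $e_i$, where each $f_i(\cdot\,;z_{\mathrm{pa}_i})$ is an increasing diffeomorphism of $[0,1]$ and $f_i$ is non-constant in each parent;
- a smooth decoder $g:[0,1]^n\to\mathbb R^m$, **not necessarily injective**;
- for each $i$, a perfect intervention that draws $z_i$ from a smooth positive density $\tilde p_i$;
- positive probabilities $\pi_1,\dots,\pi_n$ for these interventions and $\pi_0$ for the empty one.

Let $s:e\mapsto z$ be the solution function, which is a diffeomorphism, and put $G=g\circ s$. We call the noise encoding $e=s^{-1}(z)$ the *state*. Intervening on $i$ leaves $e_{\setminus i}$ unchanged [1, Lemma 3] and redraws $e_i$ from the positive density

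$$r_i(e)=\tilde p_i(s_i(e))\,\partial_i s_i(e).\tag{1}$$

**Definition 2 (Weakly supervised process).** Draw $e^1$ uniformly. Obtain $e^{t+1}$ from $e^t$ by an intervention drawn independently from $\pi$. Only the frames $x^t=G(e^t)$ are observed. We write $p^k_{\mathcal M}$ for the law of $(x^1,\dots,x^k)$.

For $k=2$ this is the process of [1]. Longer sequences repeat its transition.

**Definition 3 (Equivalence).** We write $\mathcal M\sim\mathcal M'$ if, after relabeling variables, the graphs agree, $\pi=\pi'$, and there are elementwise diffeomorphisms $\varphi$ and $\Phi$, with $\Phi$ measure-preserving, such that

$$\varphi\circ s'=s\circ\Phi,\qquad g'=g\circ\varphi,\qquad(\varphi_i)_*\tilde p_i'=\tilde p_i.$$

Some decoders, such as constant ones, must be excluded. We do so by an arbitrarily small random perturbation.

**Definition 4 (Generic).** To perturb a function of $y$, add $\sum_\alpha\xi_\alpha y^\alpha$, where $\alpha$ runs over multi-indices and the $\xi_\alpha$ are independent and uniform on $[-\eta/\alpha!,\eta/\alpha!]$. A statement holds for *generic decoders* if, for every initial decoder and every $\eta>0$, it holds almost surely after each component is perturbed independently. *Generic mechanisms* are defined in the same way, with the perturbation of $f_i$ multiplied by $e_i(1-e_i)$ and $\eta$ small enough to preserve Def. 1.

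### 3.2 Identifiability result

**Theorem 1 (Identifiability with lossy decoders).** *Let $m\ge3$, $k\ge2$ and $n\le k(m-1)$. Fix any graph, mechanisms and interventions on $n$ variables. For a generic decoder into $\mathbb R^m$, the resulting LCM $\mathcal M$ has the following properties.*

1. *For every LCM $\mathcal M'$ with at most $n$ variables, $p^k_{\mathcal M}=p^k_{\mathcal M'}$ if and only if $\mathcal M\sim\mathcal M'$.*
2. *When no intervention in a sequence is empty, its $k$ frames almost surely determine all values of the causal variables and all intervention targets.*

*If instead $n>k(m-1)$, property 2 fails on a nonempty open set of decoders.*

In particular, $n$ is identified as the smallest number of variables that explains the data. The proof, given in Appendix A.3, has four main steps.

1. A generic decoder has many collisions, but each costs $m$ degrees of freedom. Using Ramsey theory, we deduce that any curve traced by intervening on one variable of $\mathcal M'$ lies in such a curve of $\mathcal M$.
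2. A dimension argument shows that almost all of these curves of $\mathcal M'$ are non-constant.
3. Each variable of $\mathcal M'$ thus gives a way to assign true states to states of $\mathcal M'$. These assignments agree, since a disagreement would create too many collisions.
4. The common assignment replaces the missing map between the two latent spaces. We show that it is an equivalence.

## 4 Identifiability of hidden causal variables

A generic decoder depends on every variable, so Thm. 1 does not cover hidden confounders. We first give a criterion that involves no genericity, and then verify it for models with hidden variables.

### 4.1 Observable latent causal models

Two states are *adjacent* if they differ in at most one coordinate. A *path* is a finite sequence of states in which consecutive states are adjacent. Its *word* lists the coordinate changed at each step, with $0$ for no change. Its *image* is its sequence of frames, and the path is a *lift* of that image. A path is *decodable* if its image has no other lift.

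**Definition 5 (Observability).** An LCM is *$L$-observable* if there is a word $w$ of length $L$ such that almost every path whose word contains $w$ as a consecutive block is decodable. It is *separating* if for each $i$ there are finitely many $y_1,\dots,y_b\in[0,1]^{n-1}$ such that

$$\tau\mapsto\big(G(\tau,y_1),\dots,G(\tau,y_b)\big),$$

with $\tau$ in coordinate $i$, is a smooth embedding of $[0,1]$.

Observability says that someone who knows the model can recover its state after suitable interventions. Separation says that no variable has redundant values.

**Theorem 2 (Observability implies identifiability).** *Let $\mathcal M$ be a separating, $L$-observable LCM with $n$ variables, and let $k\ge2(n+L)+3$. For every LCM $\mathcal M'$ with at most $n$ variables, $p^k_{\mathcal M}=p^k_{\mathcal M'}$ if and only if $\mathcal M\sim\mathcal M'$.*

The idea is that the true state can be decoded both from the past and from the future. In $\mathcal M'$, past and future are independent given the present state. The decoded value must therefore be a function of that state. Appendix A.4 gives the proof.

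### 4.2 A graphical criterion

Let $O\subseteq[n]$ be a set of *visible* variables, and let $g(z)=\iota(z_O)$ for an unknown smooth embedding $\iota$. The other variables are *hidden*. A hidden variable $h$ is *forked* if there are two directed paths from $h$ to $O$ that share only $h$.

**Theorem 3 (Identifiability of hidden variables).** *Fix a DAG with $n$ nodes and $\rho$ roots, a visible set $O$, an embedding $\iota$, and the interventions.*

1. *Suppose every hidden variable is forked. For generic mechanisms, the LCM is separating and $n\rho$-observable. Hence sequences of $2n(\rho+1)+3$ frames identify it among all LCMs with at most $n$ variables.*
2. *If some hidden variable is not forked, the LCM is not $L$-observable for any mechanisms or any $L$.*

Hidden variables may outnumber visible ones, have visible parents, cause one another, and have no visible children. By Menger's theorem, the only ones excluded are those whose influence on the data is absent or passes entirely through one other variable.

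**Example 1.** Let $z_1\to z_2$ be visible, and let $z_3,\dots,z_n$ be hidden parents of both, with any DAG among them. Observational data do not in general determine even the effect of $z_1$ on $z_2$. By Thm. 3, unlabeled sequences of the two-dimensional observation $\iota(z_1,z_2)$ generically determine the number of confounders, the graph among them, and every mechanism.

## 5 Discussion

Brehmer et al. asked whether the effects of interventions determine the causal variables of a system. We have shown that they can, even when no single observation determines those variables. For generic mechanisms, it is enough that the variables are intervened upon and that the effects of each hidden one reach the data along two disjoint routes.

This suggests that models for lossy data should encode whole sequences while decoding frame by frame. Under our assumptions, an exact fit with the fewest variables recovers the true model, without any invertibility constraint on the decoder. Our results concern population distributions and noiseless observations, and we report no experiments. Appendix B discusses the assumptions.

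# Appendices

## A Identifiability results

Equivalent LCMs clearly have the same laws, so we prove only the converse implications. Throughout, $\mathcal M'$ has $n'\le n$ variables, states $u$, and $G'=g'\circ s'$.

### A.1 Definitions

An *$i$-line* is a set of states obtained by fixing all coordinates except $i$.

A path with a given word is described by its *parameters*: the $n$ initial coordinates and one new value for each nonzero letter. Each state of the path consists of $n$ of these parameters. "Almost every path" refers to Lebesgue measure on the parameters, for each word. Since $\pi$ and the $r_i$ are positive, this agrees with "almost surely" under Def. 2.

A path is *active* if its word contains no $0$. An active path with $k$ states has $d=n+k-1$ parameters. By compactness, the sequences of a given length with exactly one lift form a Borel set, on which the lift is continuous.

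For a finite set $S$ of states, we use three counts:

- $\operatorname{val}(S)$ is the number of distinct pairs $(i,e_i)$ with $i\in[n]$ and $e\in S$.
- For a path $\gamma$, $\operatorname{val}_\gamma(S)$ counts only those pairs that do not occur in $\gamma$.
- $\operatorname{col}(S)$ counts *mechanism collisions*: pairs $(j,\zeta)$ with $0<\zeta<1$ such that two states of $S$ both have $z_j=\zeta$ but have different inputs $(e_j,z_{\mathrm{pa}_j})$.

If $b$ lines cover $S$, then

$$\operatorname{val}(S)\le|S|+b(n-1).\tag{2}$$

**Definition 6 (Link).** A *link* is a measurable map $\Phi:[0,1]^{n'}\to[0,1]^n$ such that

- (a) preimages of null sets are null;
- (b) almost every pair of states differing in one coordinate is mapped to an adjacent pair;
- (c) $G'=G\circ\Phi$ almost everywhere.

### A.2 Auxiliary lemmata

**Lemma 1.** *Consider an active path with $k$ states and a set $F\subsetneq[k]$. At most $|F|$ parameters occur only at times in $F$. Hence, if $m\ge2$ and $n\le k(m-1)$, fewer than $m|F|$ parameters occur only in $F$, for every nonempty $F\subseteq[k]$.*

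*Proof.* Choose $t_0\notin F$ and walk away from it in both directions. Each time $t\ne t_0$ introduces exactly one new parameter. A parameter that occurs only in $F$ is introduced at a time in $F$. For $F=[k]$, use $d<km$. ∎

**Lemma 2.** *Let $\Omega\subseteq[0,1]^p$ be relatively open. Let $H:\Omega\times\mathbb R^M\to\mathbb R^q$ be smooth, with $H(y,\cdot)$ affine and surjective for every $y$. If $q>p$, then $H(\cdot,\xi)$ has no zero for almost every $\xi$.*

*Proof.* Locally, $H=0$ can be solved for $q$ coordinates of $\xi$. The zero set is thus covered by countably many smooth pieces of dimension $p+M-q<M$. Its projection to $\mathbb R^M$ is null. ∎

We apply this with $\xi$ the coefficients in Def. 4 up to some degree, conditioning on the others. Surjectivity follows from interpolation: polynomials of sufficiently high degree can take arbitrary values and first derivatives at any given number of distinct points.

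**Lemma 3 (Collision bounds).**

*(a) For a generic decoder, every finite set $S$ of states satisfies*

$$m\big(|S|-|G(S)|\big)\le\operatorname{val}(S).\tag{3}$$

*For almost every path $\gamma$, the same holds for all $S$ with $\operatorname{val}_\gamma$ in place of $\operatorname{val}$.*

*(b) For generic mechanisms and almost every path $\gamma$, every finite $S$ satisfies*

$$\operatorname{col}(S)\le\operatorname{val}_\gamma(S).\tag{4}$$

*Proof.* Fix $\gamma$, possibly empty. The *pattern* of $S$ records its size and which coordinates of its states equal each other, a value in $\gamma$, or an endpoint of $[0,1]$. It also records which images agree in case (a), and which values of each $z_j$ agree in case (b). There are countably many patterns. We show that any pattern violating the bound is almost surely not realized.

(a) The unknowns are the free coordinate values, at most $\operatorname{val}_\gamma(S)$ in number. They range over the open set where values that the pattern declares distinct are distinct. Equate the image of each state with that of a representative of its fibre. This gives $m(|S|-|G(S)|)$ equations, which are surjective in $\xi$ because $s$ maps distinct states to distinct points. Lemma 2 applies.

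(b) Add as unknowns the distinct values in $(0,1)$ of each $z_j$, say $b$ in total. If $e_j$ is an endpoint, then $z_j=e_j$ is a constant. Every distinct input with $0<e_j<1$ gives an equation $f_j(\text{input})=z_j$, and there are at least $b+\operatorname{col}(S)$ of them. They are surjective in $\xi$, because each $f_j$ is evaluated at distinct points where $e_j(1-e_j)\ne0$. There are at most $b+\operatorname{val}_\gamma(S)$ unknowns, so Lemma 2 applies again.

The exceptional sets of pairs $(\xi,\gamma)$ are projections of $\sigma$-compact sets, hence measurable. Fubini's theorem gives the statements for almost every $\gamma$. ∎

The next lemma is a measurable version of the familiar fact that isometric cubes in Hamming graphs have parallel edges in a common direction.

**Lemma 4.** *If $\Phi$ satisfies (a) and (b) of Def. 6, then $n'=n$ and, after relabeling, $\Phi(u)_i=\Phi_i(u_i)$ almost everywhere.*

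*Proof.* Draw $u,v$ independently and uniformly. For $J\subseteq[n']$, let $y_J$ be the value of $\Phi$ at the point equal to $v$ on $J$ and to $u$ elsewhere. All statements below hold almost surely.

By (b), the Hamming distance satisfies $\operatorname{dist}(y_J,y_{J'})\le|J\triangle J'|$. The states $y_J$ and $y_{J^c}$ are independent and have densities by (a), so they differ in all $n$ coordinates. Thus $n'=n$, and the triangle inequality through $y_{J'}$ forces

$$\operatorname{dist}(y_J,y_{J'})=|J\triangle J'|.$$

Each edge of this cube therefore changes exactly one coordinate, which we call its *type*. Two states at distance two have exactly two common neighbours, so opposite edges of a square have the same type. Hence all edges in direction $j$ have the same type.

Comparing the edge $(\emptyset,\{j\})$ with the edge $([n]\setminus\{j\},[n])$ shows that this type is a symmetric function $T_j(u_j,v_j)$ of $u_j$ and $v_j$ alone. Three states at pairwise distance one lie on a line, so $T_j(a,b)=T_j(a,c)$ for almost all $a,b,c$. By symmetry, $T_j$ is a constant $\psi(j)$.

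The map $\psi$ is a permutation, since $y_\emptyset$ and $y_{[n]}$ differ in every coordinate. Finally, coordinate $\psi(j)$ agrees in $y_\emptyset$ and $y_{[n]\setminus\{j\}}$, so it depends only on $u_j$. ∎

**Lemma 5.** *Let $\mathcal M$ be separating and $p^k_{\mathcal M}=p^k_{\mathcal M'}$. Suppose there is a word $w$ of length at most $k-2$ such that, for every $i\in[n]$, almost every path with word $iw$ is decodable. If a link exists, then $\mathcal M\sim\mathcal M'$.*

*Proof.* By Lemma 4 we may take the link $\Phi$ to be elementwise.

*Distributions.* Let $P$ be the law of the path of $\mathcal M$ with $|w|+2$ states. Let $Q$ be the law obtained by applying $\Phi$ to each state of the corresponding path of $\mathcal M'$. By Def. 6(a), applying $\Phi$ almost surely preserves the word, and $Q$ has a density on the parameters of each word. By Def. 6(c), $P$ and $Q$ give the same law of images.

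A set of decodable paths is the full preimage of its image. Hence $P$ and $Q$ agree on decodable paths, and so on all paths with word $iw$. Conditioning on this word shows that $(\Phi,\Phi)$ maps the law of a pair of states with target $i$ in $\mathcal M'$ to that in $\mathcal M$. In particular, each $\Phi_i$ preserves Lebesgue measure.

Comparing total masses shows that $(\pi_i)_{i\ge1}$ and $(\pi'_i)_{i\ge1}$ are proportional. Moreover, the first two frames of a decodable path with word $iw$ differ, since otherwise we could replace its first state by its second. Thus $\pi_0=\Pr(x^1=x^2)=\pi_0'$, and so $\pi=\pi'$.

*Smoothness.* Fix $i$. For almost every $v$,

$$G'(a,v)=G\big(\Phi_i(a),\Phi_{\setminus i}(v)\big)\quad\text{for almost every }a.$$

The corresponding points $\Phi_{\setminus i}(v)$ are dense. Embeddings of $[0,1]$ are stable under $C^1$-small changes, so we can choose the points in Def. 5 of the form $y_l=\Phi_{\setminus i}(v_l)$ with such $v_l$. Let $\Gamma$ be the resulting embedding and put $\Gamma'(a)=(G'(a,v_l))_l$.

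Then $\Gamma'=\Gamma\circ\Phi_i$ almost everywhere. By continuity, $\Gamma'$ takes all its values in the compact image of $\Gamma$. Hence $\Gamma^{-1}\circ\Gamma'$ is a smooth version of $\Phi_i$. A differentiable map of $[0,1]$ that preserves Lebesgue measure is $a\mapsto a$ or $a\mapsto1-a$ [1, Lemma 1].

*Causal variables.* Reflecting both $e_i'$ and $z_i'$ gives an equivalent LCM, so we may assume $\Phi=\mathrm{id}$. Then $G=G'$ and $r_i=r_i'$. We now use conditional distribution functions, as in Refs. [1, 6]. Let $\tilde F_i$ be the distribution function of $\tilde p_i$. By Eq. (1),

$$\tilde F_i(s_i(e))=\int_0^{e_i}r_i(\tau,e_{\setminus i})\,d\tau=\tilde F_i'(s_i'(e)).$$

The maps $\varphi_i=\tilde F_i^{-1}\circ\tilde F_i'$ therefore satisfy $s=\varphi\circ s'$, $g'=g\circ\varphi$ and $(\varphi_i)_*\tilde p_i'=\tilde p_i$. Finally, $j\ne i$ is a parent of $i$ exactly when $s^{-1}(z)_i$ depends on $z_j$. The elementwise map $\varphi$ preserves this property, so the graphs agree. ∎

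### A.3 Proof of Theorem 1

We first establish the properties of generic decoders that we need besides Eq. (3). They include property 2 of the theorem.

**Lemma 6.** *Under the assumptions of Thm. 1, for a generic decoder, $\mathcal M$ is separating. Almost every active path with $k$ states is decodable, and at almost every such path the map from parameters to images has rank $d$.*

*Proof.* *Separation.* Fix one line in each direction. A double point of $G$ on such a line solves $m\ge3$ equations in two unknowns. A zero of the derivative solves $m$ equations in one unknown. Lemma 2 excludes both.

*Decodability.* Let $\gamma$ be an active path with distinct parameters for which the relative bound of Lemma 3(a) holds. Applying the bound to the states of $\gamma$ shows that its frames are distinct. Another lift $\bar\gamma$ of its image is therefore also active.

Suppose the two differ at a nonempty set $F$ of times, and let $S$ consist of the states of both. Then $|S|-|G(S)|=|F|$. Only parameters of $\bar\gamma$ that occur solely in $F$ can contribute to $\operatorname{val}_\gamma(S)$. Lemma 1 gives $\operatorname{val}_\gamma(S)<m|F|$, a contradiction.

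*Rank.* Fix an active path with distinct states. By Lemma 1 and Hall's marriage theorem, we can assign to the parameters distinct pairs $(t,a)\in[k]\times[m]$ such that each parameter occurs at its assigned time $t$. Let row $a$ of the Jacobian of $G$ at state $t$ select the coordinate that holds this parameter. With these Jacobians, a $d\times d$ minor of the derivative equals $\pm1$. By interpolation, this minor is a nonzero polynomial in finitely many coefficients $\xi$, so it is almost surely nonzero. Fubini's theorem completes the proof. ∎

We also use the following form of the canonical Ramsey theorem [19].

> For all $k,N$ there is an $R$ with the following property. For any sets $X_1,\dots,X_k$ of size $R$ and any function $\chi$ on their product, there are subsets $B_t\subseteq X_t$ of size $N$ and a set $D\subseteq[k]$ such that, on $\prod_tB_t$, we have $\chi(a)=\chi(b)$ if and only if $a_D=b_D$.

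The usual statement concerns increasing $k$-tuples from one set. Cutting its homogeneous set into $k$ consecutive blocks gives the form above. By iteration, it holds for any fixed number of functions at once.

Now assume Eq. (3), the conclusions of Lemma 6, and $p^k_{\mathcal M}=p^k_{\mathcal M'}$.

**Step 1: Lines of $\mathcal M'$ lift to lines of $\mathcal M$.** First, distinct lines $\ell,\bar\ell$ of $\mathcal M$ satisfy

$$|G(\ell)\cap G(\bar\ell)|<2n.\tag{5}$$

Indeed, they share at most one state. Take $M$ common image points other than the image of that state, and one preimage of each on either line. Equations (2) and (3) give $3M\le2M+2(n-1)$.

Let $C$ be the image of a line of $\mathcal M'$ on which $G'$ is non-constant. It is connected and has more than one point, so every nonempty relatively open subset is infinite. The images of paths of $\mathcal M$ with $k$ states form a compact set of probability one. By positivity of the densities and continuity of $G'$, *every* element of $C^k$ has a lift in $\mathcal M$.

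*Claim.* For every $N$ there is an $R(N)$ such that, for any pairwise disjoint $X_1,\dots,X_k\subset C$ of size $R(N)$, some line $\ell$ satisfies $|G(\ell)\cap X_t|\ge N$ for all $t$.

We may assume $N>\max(n^{k-1},mk+d)$. For each $a\in\prod_tX_t$, choose a lift $(e^1(a),\dots,e^k(a))$, which is necessarily active. Apply the Ramsey theorem to its word and its $d$ parameters. On the resulting grid the word is constant, because it has fewer than $N$ possible values. Each parameter $\beta$ has an associated set $D_\beta\subseteq[k]$ and takes $N^{|D_\beta|}$ values.

Let $D^t$ be the union of the sets $D_\beta$ over the parameters occurring at time $t$. Then $e^t$ takes exactly $N^{|D^t|}$ values. Also $t\in D^t$, since $G(e^t(a))=a_t$. Put

$$\kappa=\max_t|D^t|,\qquad F=\{t:|D^t|=\kappa\},$$

and let $S$ consist of all states of all lifts on the grid. States at different times have different images, so $|S|\ge|F|N^\kappa$, while $|G(S)|=kN$.

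A parameter with $|D_\beta|=\kappa$ occurs only at times in $F$. By Lemma 1 there are at most $m|F|-1$ such parameters. Equation (3) now gives

$$m|F|N^\kappa-mkN\le(m|F|-1)N^\kappa+dN^{\kappa-1}.$$

If $\kappa\ge2$, this implies $N\le mk+d$, which is false. Hence $D^t=\{t\}$ for every $t$.

The $n-1$ parameters shared by times $t$ and $t+1$ are therefore constant on the grid. Thus $e^t(a)$ and $e^{t+1}(a)$ lie on a line $\ell_t$ that does not depend on $a$. Consecutive lines share the $N\ge2$ values of $e^{t+1}$, so all these lines coincide. This proves the claim.

The claim provides a line $\ell$ whose image contains at least $(k-1)R(2n)$ points of $C$. Suppose that the relatively open set $C\setminus G(\ell)$ is nonempty, and hence infinite. Apply the claim with $N=2n$, choosing $X_k$ in this set and $X_1,\dots,X_{k-1}$ in $C\cap G(\ell)$. The resulting line equals $\ell$ by Eq. (5), but its image meets $X_k$. This is a contradiction. So $C\subseteq G(\ell)$, and $\ell$ is unique by Eq. (5).

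Let $U_j$ be the open set of states $u$ such that $G'$ is non-constant on the $j$-line through $u$. For $u\in U_j$, let $\lambda_j(u)$ be the line of $\mathcal M$ just constructed. The map $\lambda_j$ has a closed graph and takes values in a compact space, so it is continuous. Let $\phi_j(u)$ be the lowest point on $\lambda_j(u)$ with image $G'(u)$. Then $\phi_j$ is Borel, maps $j$-lines into lines, and satisfies $G\circ\phi_j=G'$.

**Step 2: Each $U_j$ has full measure.** Let $Y$ be the set of $k$-frame sequences in which consecutive frames differ. Only active paths have images in $Y$. By the rank statement of Lemma 6 and the area formula, subsets of $Y$ with zero $d$-dimensional Hausdorff measure have probability zero.

Repeated interventions on variable $j$ of $\mathcal M'$ produce the sequences

$$P_j(v,a_1,\dots,a_k)=\big(G'(a_1,v),\dots,G'(a_k,v)\big),\qquad v=u_{\setminus j}.$$

This map has $n'+k-1\le d$ arguments. By the area formula, the set where its rank is below $d$ has an image of zero $d$-dimensional measure. Consequently:

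$(\ast)$ At almost every point of $P_j^{-1}(Y)$, no column of the Jacobian of $P_j$ vanishes.

For every $(a_1,v)\in U_j$, a nonempty open set of $(a_2,\dots,a_k)$ gives a sequence in $Y$. Applying $(\ast)$ to the column of $a_1$ gives $\partial_jG'\ne0$ almost everywhere on $U_j$. In particular, on almost every $j$-line in $U_j$, all level sets of $G'$ are null.

Now let $l\ne j$, and suppose that $\partial_lG'=0$ on a subset of $U_j$ of positive measure. By Fubini's theorem, a positive measure of tuples $(v,a_1,\dots,a_k)$ have all $k$ states in this subset. Almost all of them map into $Y$, because level sets are null. Their column for $u_l$ vanishes, which contradicts $(\ast)$.

Thus $U_j\subseteq U_l$ up to a null set, for all $j,l$. The common indicator function of these sets does not depend on any coordinate, so it is almost everywhere constant. Since $G$ is non-constant and the laws agree, $G'$ is non-constant. Some $U_j$ is therefore a nonempty open set, and the constant is one.

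**Step 3: The lifts agree.** Suppose that $\phi_j\ne\phi_l$ on a set of positive measure. By Fubini's theorem and Step 2, there is a coordinate $(j,l)$-plane in which this set has area $\theta>0$ and $G'$ has null level sets on almost every row and column.

Choose $N=2n$ rows and $N$ columns independently and uniformly. By Jensen's inequality, applied twice, all $N^2$ intersections lie in the set with probability at least $\theta^{N^2}$. Their images under $G'$ are almost surely distinct. Fix a grid with both properties.

Let $S$ consist of the values of $\phi_j$ and $\phi_l$ on this grid. It has $2N^2$ states and $N^2$ images, and $2N$ lines cover it. Equations (2) and (3) give

$$3N^2\le2N^2+2N(n-1),$$

which is false for $N=2n$. Hence all $\phi_j$ agree almost everywhere with one map $\Phi$.

**Step 4: Equivalence.** The map $\Phi$ satisfies (b) and (c) of Def. 6. For (a), suppose that $Z$ is a null Borel set and $\Phi^{-1}(Z)$ is not null. By repeated interventions on one variable, $\mathcal M'$ then produces, with positive probability, a sequence in $Y$ that has a lift starting in $Z$. Under $\mathcal M$ this event has probability zero, because almost every active path is decodable and starts outside $Z$.

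So $\Phi$ is a link. Lemma 5, with any word of $k-2$ nonzero letters, gives $\mathcal M\sim\mathcal M'$.

**Sharpness.** If $n>k(m-1)$, then $d\ge km$. Fix an active word.

If $d>km$, then for any decoder the map from parameters to images has constant rank below $d$ on some open set. In local coordinates it is a projection with fibres of positive dimension. No function of the image can then recover the parameters almost everywhere.

If $d=km$, choose two interior paths with $2k$ distinct states. The matching in Lemma 6 needs only $d\le km$. By interpolation, there is a decoder for which the two paths have the same image and both derivatives are invertible. Disjoint neighbourhoods of the paths are then mapped diffeomorphically onto one open set, so every recovery rule errs with positive probability. Such an overlap persists under $C^1$-small changes of the decoder. ∎

### A.4 Proof of Theorem 2

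By Lemma 5, it suffices to construct a link. Let $w$ be the word from Def. 5 and put $K=n+L+1$, so that $k\ge2K+1$.

**Step 1: Reversible processes.** In both models, choose targets uniformly, including the empty one, and replace each $r_i$ by the uniform density. The new latent processes are stationary and reversible, and they have the same null sets of finite paths as before. An event about at most $k$ consecutive frames is therefore null in one new process exactly when it is null in the other. We use these processes for the rest of the construction, with time indexed by the integers.

**Step 2: Decoding.** If a sequence of $K+1$ frames has exactly one lift in $\mathcal M$, let $\Lambda$ return the first state of that lift. Otherwise $\Lambda$ is undefined. Put

$$\Lambda_0=\Lambda(x^0,\dots,x^K),\qquad\Lambda_1=\Lambda(x^1,\dots,x^{K+1}),\qquad\Lambda_0^-=\Lambda(x^0,x^{-1},\dots,x^{-K}).$$

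Let $A$ be the event that $(x^{n+1},\dots,x^K)$ is the image of a decodable path with word $w$. In $\mathcal M$, this event has positive probability and forces the latent word to contain $w$ at those times. By observability, $\Lambda_0=e^0$ and $\Lambda_1=e^1$ almost surely on $A$. The following statements thus hold almost surely in $\mathcal M$:

- (i) If $\Lambda_0$ and $\Lambda_0^-$ are both defined, they are equal.
- (ii) On $A$, both $\Lambda_0$ and $\Lambda_1$ are defined, and they are adjacent.
- (iii) For any fixed null set $Z$, we have $\Lambda_0\notin Z$ on $A$.

They concern only frames, so they also hold in $\mathcal M'$, where again $\Pr(A)>0$.

**Step 3: The link.** We now work in $\mathcal M'$. With a fixed positive probability, the $n$ steps after time $1$ redraw all $n'\le n$ coordinates. In that case $u^{n+1}$ is uniform and independent of $(u^0,u^1)$. Hence there is a $\delta>0$ such that

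$$\Pr(A\mid u^0,u^1)\ge\delta.\tag{6}$$

Given $u^0$, the values $\Lambda_0$ and $\Lambda_0^-$ are independent and identically distributed. They are defined with positive probability, by (ii) and Eq. (6). By (i), their conditional law given that they are defined is a point mass. Let $\Phi(u^0)$ be its location, which is measurable because it is a conditional mean.

Then $G\circ\Phi=G'$ almost everywhere. By stationarity, $\Lambda_1=\Phi(u^1)$ almost surely whenever it is defined. If (a) or (b) of Def. 6 failed, then by Eq. (6) it would fail with positive probability on $A$. This contradicts (iii) or (ii). Thus $\Phi$ is a link. ∎

### A.5 Proof of Theorem 3

Since $\iota$ is an embedding, we may take $G(e)=z_O$.

**Step 1: Separation.** For visible $i$, the value $z_i$ is already a diffeomorphic function of $e_i$. For hidden $i$, take a shortest directed path $i=j_0\to\dots\to j_b\in O$. Set the noise of all nodes off this path to $0$, so that their values are $0$. For $a\ge1$, the only parent of $j_a$ on the path is $j_{a-1}$. By Lemma 2, each map

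$$\zeta\mapsto\big(f_{j_a}(\theta;\zeta,0)\big)_{\theta\in\{1/4,\,1/2,\,3/4\}}\in\mathbb R^3$$

is almost surely an embedding. Let the noises of $j_1,\dots,j_b$ range over these three values. The resulting $3^b$ values of $z_{j_b}$, as a function of $e_i$, form a composition of embeddings. So $\mathcal M$ is separating.

**Step 2: Two facts about collisions.** Let a *round* be a word that lists each root once, and let $w$ consist of $n$ rounds. Its length is $L=n\rho$. Let $\gamma=(e^t)$ be a path whose word contains $w$, whose parameters are distinct and lie in $(0,1)$, and for which Eq. (4) holds. Almost every path whose word contains $w$ has these properties. Let $\bar\gamma=(\bar e^t)$ be any lift of its image.

(F1) *If $j$ or one of its ancestors is redrawn in $\gamma$ between times $t<t'$, then $z_j^t\ne z_j^{t'}$.*

By Eq. (4), the states of $\gamma$ have no mechanism collisions. Equal values of $z_j$ thus imply equal inputs and, by induction, equal noise at $j$ and all its ancestors. This is impossible after a redraw.

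(F2) *If $z_h^t\ne\bar z_h^t$, then $e^t$ and $\bar e^t$ have mechanism collisions $(j,z_j^t)$ at two distinct descendants $j$ of $h$.*

The node $h$ is hidden, and hence forked. Along each of its two directed paths, the values differ at the start and agree at the end. The first node at which they agree has a parent at which they differ.

**Step 3: The paths meet.** Consider the $L+1$ times spanned by an occurrence of $w$, and let $S$ consist of the states of both paths at these times. Call a step *missed* if, just after it, the two paths differ at the root that $\gamma$ redrew. Let $a$ be the number of missed steps.

In this window, $\bar\gamma$ uses at most $n+L$ coordinate values. At least $L-a$ of them occur in $\gamma$, one for each step that is not missed. Hence $\operatorname{val}_\gamma(S)\le n+a$.

Root mechanisms are injective, so by (F2) each missed step yields two collisions at descendants of its root. By (F1), collisions from different steps are distinct. Equation (4) gives

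$$2a\le\operatorname{col}(S)\le n+a.$$

Thus $a\le n$ and $\operatorname{col}(S)\le2n$.

Suppose the paths differed at all $n+1$ boundaries of rounds. Each boundary would yield two collisions by (F2). These would all be distinct by (F1), because every root is redrawn between any two boundaries. This gives $2n+2$ collisions, a contradiction. So $e^t=\bar e^t$ at some time $t$.

**Step 4: The paths coincide.** Suppose the paths agree at a time $t$ and differ at $t'=t\pm1$. The state $\bar e^{t'}$ is adjacent to $e^t$, so $S=\{e^{t'},\bar e^{t'}\}$ has $\operatorname{val}_\gamma(S)\le1$. By (F2), $\operatorname{col}(S)\ge2$, which contradicts Eq. (4). Hence $\bar\gamma=\gamma$, and $\mathcal M$ is $n\rho$-observable. Theorem 2 completes part 1.

**Step 5: Necessity.** Let $h$ be hidden and not forked. We show that no path with first letter $h$ is decodable, which rules out observability. Let $e^1,e^2$ be its first two states. If $h$ has no directed path to $O$, replacing $e^1$ by $e^2$ gives another lift.

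Otherwise, by Menger's theorem, some node $c\ne h$ lies on every directed path from $h$ to $O$. Obtain $\bar e^1$ from $e^2$ by adjusting coordinate $c$ so that $\bar z_c^1=z_c^1$. Let $B$ consist of $h$ and all nodes reachable from it without visiting $c$. Then $B\cap O=\emptyset$, and $c$ is the only node outside $B$ with a parent in $B$.

By induction along the graph, $\bar z_j^1=z_j^1$ for all $j\notin B$. So $\bar e^1$ has the same image as $e^1$ and is adjacent to $e^2$. It differs from $e^1$ in coordinate $h$, so it gives another lift. ∎

## B Limitations & generalization

**Genericity.** Steps 1–4 in Appendix A.3 use only Eq. (3) and the conclusions of Lemma 6. There, $m$ can be any integer with $m\ge3$ and $n\le k(m-1)$, whatever the dimension of the data. These properties survive composing the decoder with an embedding into pixel space, and appending arbitrary smooth channels. They also hold for every embedding $g$, so the proof contains the theorem of [1] for bounded, smooth models.

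**Bounded variables.** The theorem of [1] is stated for real-valued variables. We use compactness to lift every tuple in Step 1 of Appendix A.3 and to obtain smoothness in Lemma 5. We have not treated unbounded variables.

**Interventions.** As in [1], interventions are perfect and atomic, the other noise variables are preserved, and every variable is sometimes targeted. This includes the hidden variables. For $k>2$, we also assume that each post-intervention state becomes the next pre-intervention state.

**Number of variables.** Some restriction on the competitor is needed, since variables without any effect can always be added. We bound its size and do not classify larger models with the same law.

**Sharpness.** The bound $n\le k(m-1)$ and the forking condition are exact for recovering latent paths. We do not claim that the model itself is always unidentifiable when they fail. We have not optimized the sequence lengths in Thms. 2 and 3, and we leave open which hidden variables can be identified from pairs alone.
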